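# THE EXAMPLE MEMORY OF CONSISTENT STRATEGIES WITH ANOMALIES

Claude

*Autonomous unpublished manuscript*

### Abstract

We study the identification in the limit of recursive functions whose values are presented in natural order. By a theorem of Wiehagen, a consistent strategy can be replaced by one that remembers only its last hypothesis. We determine what becomes of this theorem when each hypothesis may have $n$ anomalies on the examples received. In the worst case the replacing strategy needs a store of exactly $n$ examples, and no fixed window of recent examples and hypotheses reduces this number. For $\{0,1\}$-valued functions and replacing strategies without a window, the number is $(c_0+o(1))n$, where $c_0=0.2140\ldots$ is given by an explicit equation. For these functions, the same constant gives the number of stored examples needed to replace a window of $n$ past examples.

## 1. Introduction

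In Gold's model of inductive inference [8], a strategy reads the values $f(0),f(1),\dots$ of a recursive function and answers each of them with a program. It succeeds if its answers converge to a program for $f$. Two requirements on strategies have been studied since the early days of the theory [3, 9, 15]. A *consistent* strategy only proposes programs that reproduce the values read so far. An *iterative* strategy computes its next program from its previous program and the current example. Wiehagen [15] proved that every consistently identifiable class is iteratively identifiable. A strategy that explains all its data can therefore afford to forget them.

Miyahara [13] weakened both requirements. Following the treatment of anomalies by Case and Smith [5], he allowed each hypothesis of a consistent strategy to be wrong or undefined on $n$ of the examples received. He also gave iterative strategies access to several recent hypotheses and to a *window* of recent examples. He proved that the consistent and the iterative types each form an anomaly hierarchy, and that additional hypotheses can be coded into a single one. He observed that this coding does not carry over to examples. His results leave two questions open. How much must a strategy remember if it explains all but $n$ of its data? And how far can remembered examples be coded into fewer examples?

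We answer these questions with memory measured as in Lange and Zeugmann [12]. A strategy keeps, besides its last hypothesis, a *store* of at most $k$ examples of its choice. The hypotheses must converge, but the store need not. The strategies with bounded memory are deterministic and read their examples in natural order. We call $\{0,1\}$-valued functions *predicates*.

1. Wiehagen's theorem fails for a single anomaly. It fails even for predicates, for every fixed window, and when the iterative strategy may make finitely many errors (Theorem 3.4).
2. For arbitrary recursive functions, $n$ anomalies cost exactly $n$ stored examples, whatever fixed window is available in addition (Theorem 3.4).
3. For predicates, a window of $n$ past examples can be replaced by $(c_0+o(1))n$ stored examples, where $c_0=0.2140\ldots$, and in general not by fewer than $c_0n$ (Theorems 4.1 and 4.2).
4. For predicates, and without a window, $n$ anomalies also cost $(c_0+o(1))n$ stored examples (Theorem 5.4).

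The last result is the main one. The saving is possible because the choice of which examples to keep carries information. The difficulty is that the unexplained examples become explained in an order that the strategy does not control, while a discarded example can never be taken back. We make no claim about running time.

The closest work on weakened consistency is that of Akama and Zeugmann [1]. They exempt the last $\delta$ examples from the consistency requirement and prove strict hierarchies in $\delta$. In Miyahara's criterion the exempted examples may lie anywhere. Hierarchies in the size of the store are known for language learning [4, 11, 12], and windows and stores have recently been compared for language generation [10]. These results do not give a rate of exchange between anomalies and stored examples.

Reconstructing a sample from a subsample is the idea of sample compression [7]. Our codes use random binning and the method of types [6], and the colouring in Section 4 follows the idea of the write-once memory codes of Rivest and Shamir [14].

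## 2. Preliminaries

Let $N=\{0,1,2,\dots\}$, and let $(\varphi_e)$ be an acceptable numbering of the partial recursive functions. We identify a function with its sequence of values and write $f[t]=(f(0),\dots,f(t))$. An *example* of $f$ is a pair $(x,f(x))$.

An *anomaly* of a program $e$ is an argument at which $\varphi_e$ is undefined or differs from $f$. We write $\varphi_e=^af$ if there are at most $a$ anomalies, or finitely many if $a=*$. A *strategy* is a partial recursive function. A class $U$ of recursive functions belongs to $EX^a$ if there is a strategy $S$ such that, for every $f\in U$, all $S(f[t])$ are defined and converge to an $e$ with $\varphi_e=^af$.

DEFINITION 2.1. (Miyahara [13]) Let $n\in N$. Then $U\in CONS^n$ iff some strategy $S$ identifies $U$ in the sense of $EX^n$ and, for all $f\in U$ and all $t$, the program $S(f[t])$ has at most $n$ anomalies among $0,\dots,t$.

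We write $CONS_0^n$ if the final program must have no anomaly. We write $CONS_0^{arb,n}$ if, in addition, the requirements must be met for every ordering of the examples. Thus $CONS_0^{arb,n}\subseteq CONS_0^n\subseteq CONS^n$.

DEFINITION 2.2. Let $m,w\ge1$ and $k\ge0$. At step $t$, an *$(m,w,k)$-strategy* receives

- its last $m$ hypotheses, or all of them if there are fewer,
- the *window* $\{(x,f(x))\mid t-w<x\le t\}$, and
- its *store* $M_{t-1}$, where $M_{-1}=\emptyset$.

It returns a hypothesis and a store $M_t$ of at most $k$ examples taken from $M_{t-1}$ and the window. We write $U\in ITE^a_{m,w,k}$ iff some such strategy, for every $f\in U$, is defined at all steps and its hypotheses converge to an $e$ with $\varphi_e=^af$.

Miyahara's types with windows are $ITE_{m,w}=ITE^0_{m,w,0}$. The types with bounded example memory are $BEM_k^a=ITE^a_{1,1,k}$, and the iterative types are $IT^a=BEM_0^a$. A superscript $0$ is omitted. A window of size $1$ contains only the current example.

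THEOREM 2.1. (Wiehagen [15], Miyahara [13])

1. $CONS^0\subsetneq IT$.
2. $ITE_{m,w}=ITE_{1,w}$ for all $m,w\ge1$.

Part (2) rests on padding. There is an injective recursive function $\mathrm{pad}$ with $\varphi_{\mathrm{pad}(e,x)}=\varphi_e$. A strategy can therefore *record* finite data in its hypothesis, provided that the record changes only finitely often.

We next define the constant $c_0$. Logarithms are binary, and $H$ is the binary entropy function. For $0<z<1/2$ put

$$p=\frac{2z}{1+2z},\qquad \rho=\frac z{1+z},\qquad c=c(z)=\frac p{1-\rho},\qquad \ell=\log\frac1z .$$

Then

$$H(p)+p=\log(1+2z)+p\ell,\qquad H(\rho)=\log(1+z)+\rho\ell. \tag{1}$$

Since $p+c\rho=c$, it follows that

$$F(z):=H(p)+p+cH(\rho)=\log(1+2z)+c\log(1+1/z). \tag{2}$$

We have $F'(z)=c'(z)\log(1+1/z)>0$ and $F(0.118)<1<F(0.119)$. Let $z_0$ be the solution of $F(z_0)=1$, and put

$$c_0:=c(z_0)=0.2140\ldots .$$

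## 3. Wiehagen's Theorem with Anomalies

We first reduce the simulation of a consistent strategy to a coding problem.

DEFINITION 3.1. An *$n$-schedule* is a sequence of sets $P_t\subseteq P_{t-1}\cup\{t\}$ with $|P_t|\le n$, where $P_{-1}=\emptyset$. The elements of $P_t$ are *pending* at step $t$. The *disclosed data* at step $t$ consist of $P_0,\dots,P_t$ and the values $f(x)$ for $x\le t$, $x\notin P_t$.

An *$(n,k)$-code* over $V\subseteq N$ consists of a number $t_0$ and two algorithms. For every $f:N\to V$ and every $n$-schedule with $P_t=\emptyset$ for $t\le t_0$, they must behave as follows.

1. The encoder computes from $f[t]$ and $P_0,\dots,P_t$ a set $M_t\subseteq M_{t-1}\cup\{(t,f(t))\}$ with $|M_t|\le k$, where $M_{-1}=\emptyset$.
2. The decoder computes $f[t]$ from $M_t$ and the disclosed data at step $t$.

LEMMA 3.1. *Suppose that there is an $(n,k)$-code over $V$. Then every class of $V$-valued functions in $CONS^n$ belongs to $BEM_k^n$. Moreover, at every step the hypothesis of the new strategy computes the same partial function as that of the given strategy.*

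PROOF. Let $S$ be the given strategy and let $f$ belong to the class. We define a schedule and call certain steps *resets*. At a reset $t$ we put $P_t=\emptyset$.

Step $t$ is a reset if $t\le t_0$ or $S(f[t])\ne S(f[t-1])$. Otherwise let $e=S(f[t])$ and $P=P_{t-1}\cup\{t\}$. If $|P|\le n$, put $P_t=P$. If $|P|=n+1$, run $\varphi_e$ in parallel on $P$ until it halts at some $x$. This happens because $e$ has at most $n$ anomalies up to $t$. If $\varphi_e(x)=f(x)$, put $P_t=P\setminus\{x\}$. Otherwise $t$ is a reset.

After $S$ has converged and $t_0$ has passed, each reset is caused by an anomaly of the final program that lies beyond the previous reset. Hence there are only finitely many resets.

Let $u$ be the last reset up to step $t$. The new hypothesis at step $t$ is $S(f[u])$ with $f[u]$ recorded, and the store is the set $M_t$ of the encoder. This hypothesis and $t$ effectively determine the disclosed data at step $t$. Indeed, up to $u$ they can be computed from $f[u]$, and after $u$ both the schedule and the disclosed values are obtained by running $\varphi_{S(f[u])}$.

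At step $t+1$ the new strategy can therefore decode $f[t]$, append $f(t+1)$, and compute its next hypothesis and store. $\square$

For $n=0$ this is Wiehagen's argument. For the lower bounds we use the two classes of the non-union theorem [2, 3]. A function has *header* $e$ if it begins with $1^e0$. Let $A$ be the class of predicates $g$ that have a header $i$ with $\varphi_i=g$. It is nonempty by the recursion theorem. Let $Z$ be the class of functions that are almost everywhere zero.

We recall why no strategy $S$ identifies, in the sense of $EX^*$, both $A$ and the predicates in $Z$. Such an $S$ would be defined on all binary strings. By the recursion theorem, build $\varphi_i$ starting with $1^i0$. Given the current string $\tau$, search for a binary extension on which $S$ changes its hypothesis, or for an $x\ge|\tau|$ at which $\varphi_{S(\tau)}$ is defined. One search succeeds, since $S$ identifies $\tau0^\infty$. Take the extension in the first case, and extend $\tau$ by bits so as to differ from $\varphi_{S(\tau)}(x)$ in the second. The resulting member of $A$ is not identified.

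DEFINITION 3.2. We call $\varphi_e$ an *$n$-list* if it is total and enumerates triples $(x,y,C)$, where $x>e$ and $C$ is one of the symbols $A,Z$, such that no $x$ occurs twice and at most $n$ numbers $x>e$ are missing. A listed triple *conflicts* with $f$ if $f(x)\ne y$.

Let $U_n$ be the class of recursive functions $f$ with a header $e$ such that $\varphi_e$ is an $n$-list and one of the following holds.

1. No $x>e$ is missing, and there is no conflict.
2. There is a conflict, and the first conflicting triple $(x,y,C)$ of the list satisfies $(f(x+1),f(x+2),\dots)\in C$.

Let $V_n$ consist of those $f\in U_n$ for which every missing $x$ is followed by a conflict at one of $x+1,\dots,x+n$.

LEMMA 3.2. $U_n\in CONS_0^{arb,n}$ *and* $V_n\in ITE_{1,n+1}$.

PROOF. Let $E$ be the set of examples received. Its *table* is a program, depending only on the nonzero examples in $E$, for the function that agrees with $E$ and is zero elsewhere. The *look-up program* for $e$ produces the header $e$ and takes all other values from the list $\varphi_e$.

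The strategy for $U_n$ outputs the table until $E$ contains the header. After that it reads at least $|E|$ entries of the list, and continues until all but at most $n$ of the arguments $x>e$ of $E$ have appeared. If it sees no conflict with $E$, it outputs the look-up program.

If it sees a conflict, it outputs the table, with one exception. Suppose that $E$ covers the arguments of the list up to the first conflicting triple $(x,y,C)$, that $C=A$, and that $E$ contains $f[x]$ and the header of the tail after $x$. Then it outputs the program composed from $f[x]$ and this header. Every hypothesis has at most $n$ anomalies on $E$, and the hypotheses converge to a program for $f$.

The strategy for $V_n$ records all values up to step $e+n$ and adopts the look-up program. At each later step $t$, it searches the list for the entry of $t-n$ or for a conflict within the window. The search ends by the definition of $V_n$. As long as no conflict has been found, every value beyond the header that has left the window agrees with the list.

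When a conflict is found, the strategy can thus rebuild and record $f[t]$. It records further values until the first conflicting triple is known. It then records only nonzero values if $C=Z$, and records up to the end of the header of the tail if $C=A$. In both cases it converges to a program for $f$. $\square$

LEMMA 3.3. *Let $n\ge1$ and $q\ge2$. If the functions in $U_n$ with values below $q$ form a class in $ITE^*_{m,w,k}$, then*

$$q^n\le\sum_{i+j\le k}\binom{k+2w-2}{i}\binom nj q^j. \tag{3}$$

*For $w=1$, the same holds with $V_n$ in place of $U_n$.*

PROOF. Suppose that $S$ identifies the class and that (3) fails. By the recursion theorem we construct a list $\varphi_e$ in stages, starting with $\sigma=1^e0$. At the start of a stage, $\sigma$ has some length $l$. The list has entries exactly for $e<x<l$, and they agree with $\sigma$.

Leave out the $n$ arguments $l,\dots,l+n-1$. List $(x,0,A)$ for $x=l+n,l+n+1,\dots$. Stop when at least $w$ such entries have been made and $S$ has completed its computations on all strings $\sigma y0^{w-1}$ with $y\in\{0,\dots,q-1\}^n$.

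This point is reached. Otherwise we would have constructed an $n$-list, and $\sigma y0^{w-1}1g$ would belong to $U_n$ for all $y$ and all $g\in A$. For $w=1$ it would belong to $V_n$. So all these computations would halt after all. Let $d\ge w$ be the number of entries made.

*Case 1: for some $y$, the strategy changes its hypothesis while reading $y0^{w-1}$ after $\sigma$.* List the omitted arguments with the values $y$ and the symbol $Z$. Begin the next stage with $\sigma y0^d$.

*Case 2: otherwise.* After $\sigma y0^{w-1}$, the store can contain examples from $y$ and from a set of at most $k+2w-2$ examples independent of $y$. That set consists of the store after $\sigma$, the last $w-1$ examples of $\sigma$, and the $w-1$ zeros. Since (3) fails, two strings $y\ne y'$ give the same store. They also give the same past hypotheses, and later windows do not meet the omitted arguments. Hence $S$ produces the same hypotheses on $\sigma y0^d1g$ and $\sigma y'0^d1g$ for every $g$.

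List the omitted arguments with the values $y'$ and the symbol $Z$. Then list $(x,0,A)$ for all $x\ge l+n+d$ in increasing order. Now $\sigma y'0^d1g\in V_n$ for every $g\in A$, and $\sigma y0^d1g\in V_n$ for every predicate $g\in Z$. By shifting the hypotheses of $S$, we identify all these $g$ in the sense of $EX^*$. This is impossible.

Thus Case 1 occurs at every stage. The limit of the strings $\sigma$ is then a member of $V_n$ on which $S$ diverges, a contradiction. $\square$

THEOREM 3.4. *Let $n,m,w\ge1$ and $k\ge0$.*

1. *The following are equivalent:*
   - (a) $k\ge n$;
   - (b) $CONS^n\subseteq ITE^n_{m,w,k}$;
   - (c) $CONS_0^{arb,n}\subseteq ITE^*_{m,w,k}$.
2. *There is a class of predicates in $CONS_0^{arb,1}$ that belongs to none of the types $ITE^*_{m,w,0}$.*
3. *$ITE_{m,n+1}\subseteq BEM_k$ iff $k\ge n$.*

PROOF. (1) Storing the pending examples is an $(n,n)$-code over $N$. Hence (a) implies (b) by Lemma 3.1, and (b) clearly implies (c). If $k<n$, then (3) fails for large $q$. So (c) implies (a) by Lemmas 3.2 and 3.3.

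(2) Take the predicates in $U_1$. For $k=0$ the right side of (3) is $1$.

(3) If $k\ge n$, use Theorem 2.1 and store the last $n$ examples. If $k<n$, apply Lemmas 3.2 and 3.3 to $V_n$ with large $q$. $\square$

## 4. Coding of Examples for Predicates

The lower bound $n$ in Theorem 3.4 uses large function values. We now restrict the values to $0$ and $1$.

DEFINITION 4.1. Let $\kappa(n)$ be the least $k$ such that every class of predicates in $CONS^n$ belongs to $BEM_k^n$. Let $\lambda(n)$ be the least $k$ such that every class of predicates in $ITE_{1,n+1}$ belongs to $BEM_k$.

THEOREM 4.1. *For all $n\ge1$ we have $\kappa(n)\ge c_0n$ and $\lambda(n)\ge c_0n$. Both bounds remain true if the simulating strategy may converge to a program with finitely many anomalies.*

PROOF. Apply Lemmas 3.2 and 3.3 with $q=2$ and $w=1$. Since $z_0^{i+j-k}\ge1$ for $i+j\le k$, inequality (3) gives

$$2^n\le z_0^{-k}(1+z_0)^k(1+2z_0)^n .$$

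By (2) and $F(z_0)=1$, this is equivalent to $k\ge c_0n$. $\square$

THEOREM 4.2. $\lambda(n)=(c_0+o(1))n$.

PROOF. Fix $z\in(z_0,0.119]$, so that $F(z)>1$. Let $L$ be a large constant, and put $j=\lfloor pL\rfloor$, $h=\lfloor cL\rfloor$ and $r=\lceil n/L\rceil$. Divide the arguments into blocks of length $L$. The first $r$ blocks are recorded in the hypothesis, and the current block is stored in full.

The rest of the store consists of $r$ registers of $h$ examples each. When block $i$ is complete, register $i\bmod r$ takes a turn. At its first turn it takes the first $h$ examples of the block. At every later turn it discards its oldest example, keeps $h-j$ of the other $h-1$, and takes $j$ examples of the new block.

The examples of a register lie in the last $h$ blocks assigned to it. Their positions, counted relative to the latest of these blocks, form a *pattern*. There are at most $2^{hL}$ patterns.

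Colour the patterns independently and uniformly with strings in $\{0,1\}^{L-j}$. Call a choice at a turn *good* if the colour of the new pattern is the string of the $L-j$ values of the block that were not taken. For a given old pattern and given values of the block, the number of choices is

$$\binom Lj\binom{h-1}{h-j}=2^{(H(p)+cH(\rho))L-o(L)} .$$

They lead to distinct patterns, so they are good independently, each with probability $2^{j-L}$. The probability that none is good is at most $\exp(-2^{(F(z)-1)L-o(L)})$. There are at most $2^{hL+L}$ situations. Hence, for large $L$, some colouring admits a good choice in every situation. Fix such a colouring and always make a good choice.

Each register now determines its latest block, unless that block is recorded anyway. The last $n$ examples can therefore be recovered at every step, and any $(1,n+1,0)$-strategy can be simulated. The store has at most $rh+L\le c(z)n+O(1)$ elements. Let $z$ decrease to $z_0$ and apply Theorem 4.1. $\square$

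The proof explains the three terms of $F$. For each new example, $H(p)$ bits are carried by the choice of the examples taken, $p$ bits by their values, and $cH(\rho)$ bits by the choice of the old examples kept.

## 5. Consistent Inference of Predicates with Anomalies

The registers of Section 4 rely on examples leaving the window in their order of arrival. Pending examples may be disclosed in any order. In particular, the disclosed examples may be just the stored ones, whose values then carry no information.

We first construct a random process for choosing the stored arguments whose outcome is sufficiently unpredictable under every schedule. We then turn it into a deterministic code that never errs.

Fix $z\in(z_0,0.119]$. Put $\gamma=H(\rho)/\rho$ and

$$D(\alpha)=\alpha\log\frac\alpha p+(1-\alpha)\log\frac{1-\alpha}{1-p}.$$

In this range of $z$,

$$0.1909<p<0.1923,\qquad 0.1055<\rho<0.1064,\qquad 3.07<\ell<3.084,$$

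and $0.16<\log(1+z)<0.163$. By (1) we have $(\gamma-\ell)\rho=\log(1+z)$ and $\gamma p\rho<0.1$. We also use the standard inequality

$$D(\alpha)\ge\theta\alpha-\log(1-p+p2^\theta)\qquad(\theta\text{ real}). \tag{4}$$

The following lemma contains all the numerical work.

LEMMA 5.1. *Let $0\le s\le\rho$, $0\le\alpha\le1$ and $\alpha'=\min(\alpha,p)$. Suppose that*

$$0\le\xi\le\alpha-\alpha',\qquad 0\le\omega\le1-\alpha,\qquad \xi+s\alpha'\le\beta\le\alpha-(1-s)\alpha'+\omega. \tag{5}$$

*Put*

$$E=D(\alpha)+H(\beta)+\max\{0,\ \omega-0.15(1-\alpha)\}-\ell\xi .$$

*Then $E\ge\gamma ps$. Moreover, for every $\Gamma\ge\gamma$ there is an $s_\Gamma>0$, depending only on $\Gamma$ and $z$, such that $E\ge\Gamma ps$ whenever $s\le s_\Gamma$.*

PROOF. By (5), $\beta\le1-(1-\rho)\alpha'$.

*Case 1: $\alpha\le p$.* Here $\xi=0$ and $s\alpha\le\beta\le1-s\alpha$. Since $H(y)\ge7y$ for $y\le0.0205$, we have $H(\beta)\ge7s\alpha$. By (4) with $\theta=-0.7$,

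$$E\ge\frac s\rho\,(D(\alpha)+0.7\alpha)\ge0.1\,\frac s\rho\ge\gamma ps .$$

In the other cases $\alpha>p$, so that $\xi\le\alpha-p$ and $\beta\ge\xi+ps$.

*Case 2: $\beta\le\rho$.* Concavity gives $H(\beta)\ge\gamma\beta$. Hence $E\ge\gamma\beta-\ell\xi\ge\gamma ps$.

*Case 3: $\rho<\beta\le0.24$.* The concave function $H(\beta)-\ell\beta$ exceeds $0.05$ at both endpoints. Hence $E\ge0.05+\ell ps$. This is at least $\gamma ps$, because $p\log(1+z)<0.05$.

*Case 4: $0.24<\beta\le0.76$.* Here $H(\beta)>0.795$. By (4) with $\theta=\ell$,

$$E>0.795+\ell p-\log\frac3{1+2z}>0.795+0.586-1.28>0.1 .$$

*Case 5: $\beta>0.76$.* Since $(1-\rho)p>0.17$, we have $\beta<0.83$ and $\omega\ge\beta-\alpha+0.17$. In this range $H(\beta)+\beta>1.48$. By (4) with $\theta=\ell+0.85$,

$$E\ge H(\beta)+\beta+0.02+\ell p-\log\frac{1+2^{1.85}}{1+2z}>1.48+0.02+0.586-1.9>0.1 .$$

This proves the first assertion.

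For the second, choose $\beta_0\in(0,\rho)$ such that $H(\beta)\ge2\Gamma\beta$ for $\beta\le\beta_0$. If $\alpha\ge p/2$ and $\beta\le\beta_0$, then $E\ge2\Gamma(\xi+ps/2)-\ell\xi\ge\Gamma ps$. In all other situations $E$ has a positive lower bound independent of $s$:

- If $\alpha<p/2$, then $E\ge D(p/2)$.
- If $p/2\le\alpha\le p$, then $E\ge H(\beta)$ with $\beta_0<\beta\le1-(1-\rho)p/2$.
- In Case 2, $E\ge(\gamma-\ell)\beta_0$.
- In Cases 3–5, $E\ge0.05$.

So a sufficiently small $s_\Gamma$ has the required property. $\square$

Fix $0<\varepsilon<1$ and an integer $r\ge2$, and put $\Gamma=4/(p\varepsilon)$. Choose an integer $G$ so large that $\eta=\rho^G$ and $T=\lceil\varepsilon r/\eta\rceil$ satisfy

$$\eta\le s_\Gamma,\qquad H(p)+p+(1-\eta)cH(\rho)\ge1,\qquad T\ge2(G+1)r. \tag{6}$$

From now on $n$ is large. Constants in $O$-terms depend only on the parameters fixed so far, and not on the schedule or the time.

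Put $L=\lceil n/(r-1)\rceil$ and $\nu=\lceil\sqrt n\,\rceil$. Divide the steps into *rounds* $1,2,\dots$ of length $L+2\nu$. The first $L$ arguments of round $j$ form the *block* $B_j$. The others form $\nu$ *reserved pairs*.

Given a schedule, we define sets $Q_j$ that cover the recent pending arguments of the blocks. For $j\le r$ let $Q_j=B_1\cup\dots\cup B_j$. For $j>r$, obtain $Q_j$ from $Q_{j-1}$ by *retiring* exactly $L$ elements and adding $B_j$. First retire all remaining elements of $B_{j-T}$, if $j>T$. Then retire the least elements that are not pending at the end of round $j$. There are enough of these because $|Q_{j-1}|=rL\ge n+L$. Consequently,

$$\text{if } v-T<i\le v, \text{ then } Q_v \text{ contains all elements of } B_i \text{ pending at the end of round } v. \tag{7}$$

Let $R_{i,j}$ be the set of elements of $B_i$ retired in round $j$. Put

$$s(d)=\max\{\rho^{1+\lfloor d/r\rfloor},\eta\}\quad(0\le d<T),\qquad s(d)=0\quad(d\ge T).$$

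DEFINITION 5.1. The *marking process* performs the following operations in round $j$.

1. A uniformly chosen set of $\lfloor pL\rfloor$ elements of $B_j$ receives *active* marks.
2. For each $i<j$, active marks in $B_i$ are *released* until $\lfloor p|B_i\cap Q_j|\rfloor$ active marks remain in $B_i$. They are taken from the sets
$$R_{i,j},\ R_{i,j-1},\ \dots,\ R_{i,i+1},\ B_i\cap Q_j$$
in this order. A set is used only when the preceding ones have no active marks left, and within a set the choice is uniform. The marks released from one set in one round form a *batch*.
3. Each batch released in round $j-d$, where $d\ge0$, is reduced by a uniform choice to $\lfloor s(d)b\rfloor$ marks, where $b$ is its original size. Its other marks are erased.

All choices use fresh randomness. Let $W_j$ be the set of arguments that carry an active or released mark after round $j$.

The process depends on the schedule but not on $f$, and different blocks evolve independently. In round $j>r$ it releases $p|R_{i,j}|+O(1)$ marks in $B_i$. In total it releases $pL+O(1)$ marks, in $O(1)$ batches. Hence

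$$|W_v|\le prL+pL\Big(\frac{r\rho}{1-\rho}+\eta T\Big)+O(1)\le(c+\varepsilon)rL+O(1). \tag{8}$$

Also, $W_v$ lies in the last $2T$ blocks.

We use two standard facts [6] for sets of size $b\le L$. First, $\binom b{\beta b}=2^{bH(\beta)+O(\log n)}$. Second, the uniform distribution on the subsets of size $\lfloor\beta b\rfloor$ is, for fixed $0<\beta<1$, at most $n^{O(1)}$ times the distribution that takes each element independently with probability $\beta$.

LEMMA 5.2. *Let $v-T<i\le v$ and $X\subseteq B_i$. Put $\gamma_j=\Gamma$ if $s(v-j)=\eta$, and $\gamma_j=\gamma$ otherwise. Then*

$$-\log\Pr[W_v\cap B_i=X]+|X\cap Q_v|\ \ge\ (H(p)+p)|B_i\cap Q_v|+\sum_{i<j\le v}\gamma_j\,p\,s(v-j)\,|R_{i,j}|-O(\log n).$$

PROOF. Write $R_j=R_{i,j}$ and $Q=B_i\cap Q_v$. These sets partition $B_i$, and we omit the empty ones. Consider the following fractions of $R_j$:

- $\alpha_j$, the fraction active at the start of round $j$;
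- $\xi_j$, the fraction active after round $v$;
- $\beta_j$, the fraction marked after round $v$;
- $\omega_j$, the fraction marked after round $v$ whose marks were released before round $j$.

Let $\xi$ and $\beta$ be the fractions of $Q$ that are active and marked, respectively, after round $v$. All these numbers together form the *profile*. There are $n^{O(1)}$ profiles, so it suffices to bound the probability of $W_v\cap B_i=X$ jointly with one fixed profile. We do this in three steps.

(a) *The $\alpha_j$ and $\xi$ take their prescribed values with probability at most*

$$n^{O(1)}\,2^{-\sum_j|R_j|D(\alpha_j)-|Q|D(\xi)} .$$

Let $\mu$ denote the distribution that takes each element of the set under consideration independently with probability $p$. For $i\le j\le v$ and $Y\subseteq B_i\cap Q_j$, consider the event that $\alpha_{i+1},\dots,\alpha_j$ are as prescribed and $Y$ is the active part of $B_i\cap Q_j$ after round $j$. We claim that its probability is at most

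$$n^{O(1)}\mu(Y)\,2^{-\sum_{i<h\le j}|R_h|D(\alpha_h)} .$$

This holds for $j=i$. In a later round $j$, summing over the subsets of $R_j$ of size $\alpha_j|R_j|$ contributes a factor of at most $2^{-|R_j|D(\alpha_j)}$. Operation 2 leaves the active part of $B_i\cap Q_j$ unchanged if it has at most $\lfloor p|B_i\cap Q_j|\rfloor$ elements. Otherwise it replaces it by a uniform subset of that size. This turns $\mu$ into a distribution bounded by $\mu$ plus the uniform distribution on the sets of that size, and hence by $n^{O(1)}\mu$. There are fewer than $T$ rounds, so the claim follows. Summing over the sets $Y$ of size $\xi|Q|$ gives (a).

(b) *Given any outcome of operations 1 and 2 with the prescribed $\alpha_j$, the $\omega_j$ take their prescribed values with probability at most*

$$n^{O(1)}\,2^{-\sum_j|R_j|\max\{0,\ \omega_j-0.15(1-\alpha_j)\}} .$$

Operation 3 does not influence operations 1 and 2. At the cost of a factor $n^{O(1)}$, we may therefore let the released marks survive independently, each with probability at most $\rho$. At most $(1-\alpha_j)|R_j|$ marks of $R_j$ were released before round $j$.

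Let $I=\{j\mid\omega_j>0.15(1-\alpha_j)\}$, and let $J$ count the survivors among these marks for $j\in I$. Since $1+\rho<2^{0.15}$, the expectation of $2^J$ is at most $2^{0.15\sum_{j\in I}(1-\alpha_j)|R_j|}$. Markov's inequality gives (b).

(c) *Given the profile, $W_v\cap B_i=X$ has probability at most*

$$n^{O(1)}\,2^{-\sum_j|R_j|H(\beta_j)-|Q|H(\beta)} .$$

Indeed, permutations within the sets $R_j$ and $Q$ preserve both the law of the process and the profile. So $W_v\cap B_i$ is uniform among the sets with the prescribed intersection sizes.

We now combine the three bounds. In round $j$, the process releases $\min(\alpha_j,p)|R_j|+O(1)$ marks from $R_j$. Up to rounding, a fraction $s(v-j)$ of them remains after round $v$. Hence $\alpha_j,\xi_j,\beta_j,\omega_j$ satisfy (5) with $s=s(v-j)$, after $\xi_j$ and $\beta_j$ have been changed by $O(1/|R_j|)$. These changes affect the exponents by $O(\log n)$. By Lemma 5.1, the negative logarithm of the joint probability, plus $|X\cap Q|=\beta|Q|$, is at least

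$$|Q|\big(D(\xi)+H(\beta)+\beta\big)+\sum_j|R_j|\big(\ell\xi_j+\gamma_j\,p\,s(v-j)\big)-O(\log n).$$

We have $\xi\le p$ and $\xi\le\beta\le1$. The function $H(y)+y$ is concave, is below $1$ on $[0,p]$, and equals $1$ at $y=1$. Therefore

$$D(\xi)+H(\beta)+\beta\ \ge\ D(\xi)+H(\xi)+\xi\ =\ H(p)+p-\ell(p-\xi).$$

Finally, $\xi|Q|+\sum_j\xi_j|R_j|=\lfloor p|Q|\rfloor$. So the terms containing $\ell$ cancel up to $O(1)$. $\square$

This cancellation is the purpose of operation 2. If the schedule retires unusually many marked arguments, the surplus marks stay active, and their positions make up for the lost values.

LEMMA 5.3. *There is a positive integer $K=n^{O(1)}$ with the following property. Let $v>2T$ and $v-T\le u\le v$, and put $Q(u,v)=Q_v\cap(B_{u+1}\cup\dots\cup B_v)$. For every possible history $h$ of the process up to round $u$ and every set $X$,*

$$\Pr[W_v=X\mid h]\le K\,2^{-|Q(u,v)\setminus X|}. \tag{9}$$

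*If $u=v-T$, then also*

$$\Pr[W_v=X\mid h]\le K\,2^{-n}. \tag{10}$$

PROOF. Let $\delta=\min(v-u,r)$. Call a batch released in round $v-d$ *fresh* if $0\le d<Gr$ and $(d\bmod r)<\delta$. Its last reduction by the factor $\rho$ took place after round $u$, and it has not changed since. The number of marks remaining in fresh batches is $Y+O(1)$, where

$$Y=\delta pL(\rho+\dots+\rho^G)=\delta L\,c\rho(1-\eta).$$

Split $Y=Y'+Y''$ according to whether the marks lie in blocks $B_i$ with $i\le u$ or with $i>u$. Each part is a sum of terms $p\,s(v-j)|R_{i,j}|$ and is determined by the schedule.

For the blocks with $i\le u$, condition on all choices other than the last reductions of the fresh batches. The set $X$ then prescribes the outcome of each of these reductions. A reduction from $b$ to $\rho b+O(1)$ marks has $2^{\gamma\rho b+O(\log n)}$ equally likely outcomes. So these blocks contribute a factor of at most $n^{O(1)}2^{-\gamma Y'}$.

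The other blocks are independent of these blocks and of $h$, and Lemma 5.2 applies to them. Together we obtain

$$-\log\Pr[W_v=X\mid h]+|X\cap Q(u,v)|\ \ge\ (H(p)+p)|Q(u,v)|+\gamma Y-O(\log n).$$

Now $\gamma Y=\delta L(1-\eta)cH(\rho)$ and $|Q(u,v)|\le\delta L$. Thus (6) gives (9).

Let $u=v-T$. In rounds $u+1,\dots,v-Gr$, exactly $(T-Gr)L$ arguments are retired. At most $|Q_u|=rL$ of them belong to blocks with $i\le u$. By (6), at least $TL/2$ belong to later blocks. For these rounds $j$ we have $s(v-j)=\eta$. Lemma 5.2 therefore gives

$$-\log\Pr[W_v=X\mid h]\ \ge\ \Gamma p\eta TL/2-rL-O(\log n)\ \ge\ rL-O(\log n).$$

Since $rL\ge n$, this proves (10). $\square$

THEOREM 5.4. $\kappa(n)=(c_0+o(1))n$.

PROOF. The lower bound is Theorem 4.1. For the upper bound we construct a code over $\{0,1\}$ and apply Lemma 3.1. Let $t_0$ be the last step of round $2T$.

*Candidates.* By the disclosed data of round $j$ we mean those at its last step. A *candidate* of round $j$ is a binary string that covers the first $j$ rounds and agrees with these data. There are at most $2^n$ candidates, and each restricts to a candidate of round $j-1$.

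We shall attach to every candidate of round $j$ a possible history of the marking process up to round $j$. It will extend the history attached to the restriction of the candidate. The whole assignment will be computable from the disclosed data of round $j$.

*Tests.* A *test* $\tau$ consists of

- a round $v>2T$ and possible disclosed data of that round,
- a subset $X$ of the last $2T$ blocks up to $B_v$, and
- values for the arguments in $X$ and for the reserved arguments of rounds $v-T+1,\dots,v$.

Let $C(\tau)$ be the set of candidates for these disclosed data that have the given values. For $v-T\le j\le v$ put

$$\Phi_j(\tau)=\sum_{y\in C(\tau)}\Pr[W_v=X\mid h_j(y)].$$

Here $h_j(y)$ is the history attached to the restriction of $y$ to $j$ rounds, and the probability refers to the schedule in $\tau$. Whatever histories are attached, (10) gives

$$\Phi_{v-T}(\tau)\le K. \tag{11}$$

The test is *open* in round $j$ if $v-T<j\le v$ and it extends the disclosed data of round $j$. To specify such an extension, it suffices to give the times of disclosure and the values of $O(n)$ arguments. Hence there are at most $2^{O(n\log n)}$ open tests.

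*Attaching histories.* Suppose that histories have been attached in round $j-1$. For each candidate of round $j$, extend the history of its restriction by one random round of the process, independently of all other candidates.

Fix an open test. Group the terms of $\Phi_j(\tau)$ according to the restriction of $y$ to $j$ rounds. By (7), the members of a group can differ only on $Q(j,v)\setminus X$. By (9), the sum over each group lies in $[0,K]$. These sums are independent, and the expectation of their total is $\Phi_{j-1}(\tau)$.

Since $2^x\le1+x$ on $[0,1]$, the expectation of $2^{\Phi_j(\tau)/K}$ is at most $2^{2\Phi_{j-1}(\tau)/K}$. By Markov's inequality,

$$\Phi_j(\tau)\le2\Phi_{j-1}(\tau)+Kn^2 \tag{12}$$

fails with probability at most $2^{-n^2}$. For large $n$, some choice of the extensions therefore satisfies (12) for all open tests. Take the first such choice.

This can be done effectively. For fixed $n$, the rounded numbers in Definition 5.1 form a finite table. All probabilities are rational and computable, and the search is finite.

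By (11) and (12), for large $n$ every test satisfies

$$\Phi_v(\tau)\le2^TK(1+n^2)\le2^\nu. \tag{13}$$

The left side is the number of candidates in $C(\tau)$ whose attached history has $W_v=X$.

*The encoder.* During a round, keep the previous store and all new examples. At the end of round $v$, let $X$ be the set $W_v$ in the history attached to the true data. Of the examples in blocks, keep exactly those with arguments in $X$. They are available because $W_v\subseteq W_{v-1}\cup B_v$.

If $v>2T$, let $\tau$ be the test formed from the disclosed data, $X$ and the true values. By (13), $\nu$ bits specify the rank of the true data among the candidates counted by $\Phi_v(\tau)$. If $v\le2T$, use $\nu$ zeros.

Write one of these bits into each reserved pair of round $v$ as follows. For the bit $0$, keep both examples. For the bit $1$, keep only the first example if the two values agree, and only the second if they differ. What is kept determines both values and the bit. Discard the reserved examples of round $v-T$, if $v>T$.

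*The decoder.* Up to step $t_0$ all values are disclosed. At a later step, let $v$ be the last completed round. The examples after this round are in the store. If $v=2T$, all earlier values are disclosed. If $v>2T$, the store and the disclosed data determine $\tau$ and the rank. The decoder recomputes the attached histories and so finds the true candidate.

By (8), the store never has more than

$$(c(z)+\varepsilon)rL+L+O(\sqrt n)$$

elements. Lemma 3.1 now gives

$$\limsup_{n\to\infty}\frac{\kappa(n)}n\le\frac{(c(z)+\varepsilon)r+1}{r-1}.$$

Let $z\to z_0$, $\varepsilon\to0$ and $r\to\infty$. $\square$

The simulation in Lemma 3.1 preserves the partial function computed by every hypothesis. It therefore preserves both consistency with $n$ anomalies and the accuracy of the final program. Together with Theorem 4.1, this gives the following statement.

COROLLARY 5.5.

1. *For all sufficiently large $n$, every class of predicates in $CONS^n$ is identified in the sense of $CONS^n$ by a strategy that remembers only its last hypothesis and at most $0.215\,n$ examples. The same holds for $CONS_0^n$.*
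2. *For every $n\ge1$, there is a class of predicates in $CONS_0^{arb,n}$ that belongs to no $BEM_k^*$ with $k\le0.214\,n$.*
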